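# Fast Rates in Online Convex-Concave Optimization from the Shape of the Equilibrium Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Convex-Concave Optimization, the worst-case generalized duality gap against competitors of path length $P$ has order $\sqrt{(1+P)T}$. We ask what determines this rate when the environment chooses its games, in any order, from a known family. For nondegenerate bilinear families, the answer depends on the set of all equilibria of the family. If this set is uniformly curved, the rate drops to $\sqrt{PT}$ up to an additive $O(\log T)$. If it meets the relative interior of its convex hull, the rate remains $\sqrt{(1+P)T}$. For small random $k$-parameter perturbations of the $n\times n$ identity game, the two regimes are separated by a sharp threshold at $k=\sqrt{8n}$. Below it, both players can have logarithmic regret, although their losses are linear and their action sets are simplices. The fast rates come from repaying gap that has already been incurred, which a single player cannot guarantee.

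## 1 Introduction

Consider Online Convex-Concave Optimization (OCCO), as formulated by Meng and Liu (2023). In round $t$, two players jointly choose $(x_t,y_t)\in X\times Y$, and the environment then reveals a convex-concave payoff $f_t$. Performance against competitors $(u_t,v_t)$ is measured by

$$
\text{Dual-Gap}=\sum_{t=1}^T\big(f_t(x_t,v_t)-f_t(u_t,y_t)\big).
$$

Meng and Liu show that the optimal worst-case bound for path length $P$ has order $\sqrt{(1+P)T}$, as in Online Convex Optimization (OCO). Their lower bound uses games $\alpha_t(x)-\beta_t(y)$, in which the players do not interact. This suggests the following question.

> *If the games come from a known family in which the players do interact, which property of the family determines the minimax Dual-Gap?*

Let $\mathcal E$ be the set of saddle points of all mixtures of games in the family. Gap incurred against a competitor in $\mathcal E$ can be made permanent, because the environment can repeat the corresponding game. Against a competitor outside $\mathcal E$, the players can force negative increments. In OCO the best constant competitor always lies in $\mathcal E$. In OCCO it need not.

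We study bilinear families with unique interior equilibria, under one further nondegeneracy condition. The results are as follows.

- If $\mathcal E$ is uniformly curved, the minimax Dual-Gap lies between $\Omega(1+\sqrt{PT})$ and $O(\log T+\sqrt{PT})$. Both ends occur at $P=0$.
- If $\mathcal E$ meets the relative interior of its convex hull, the minimax Dual-Gap is $\Theta(\sqrt{(1+P)T})$.
- A guarantee of $R$ against constant competitors costs $\Omega(T/R)$ against competitors that switch once.
- For small Gaussian perturbations of the $n\times n$ identity game in $k$ directions, the first regime holds below $k=\sqrt{8n}$ and the second above it. Below the threshold, both individual regrets can be $O(\log T)$.

The payoffs may change by a constant in every round, so bounds based on temporal variability do not help. To our knowledge, the best previous guarantee in this setting was $O(\sqrt{(1+P)T})$.

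## 2 Related Work

We review two lines of work: online saddle point optimization, and fast rates in approachability and online linear optimization.

### 2.1 Online Saddle Point Optimization

Early formulations are due to Ho-Nguyen and Kılınç-Karzan (2017) and Cardoso, Wang and Xu (2018). Zhang et al. (2022) and Meng and Liu (2023, 2024) improve on worst-case rates when the games vary slowly or are well predicted. Meng, Lei and Liu (2025) combine prediction-error bounds with adaptation to the path length. Vyas and Bullins (2026) obtain logarithmic bounds against the saddle point of $\sum_t f_t$, assuming strong convexity-concavity or a form of exp-concavity.

Our upper bound needs none of these assumptions and covers every competitor. It requires knowledge of the family and of the horizon.

### 2.2 Approachability and Curvature

Our algorithm responds to a competitor generated by an auxiliary learner. This scheme is due to Blackwell (1956) and Abernethy, Bartlett and Hazan (2011). Dann et al. (2024) show that the latter reduction can lose the optimal rate. Strategies that depend on the horizon appear in weak approachability (Vieille, 1992). Perchet and Mannor (2013) and Shimkin (2016) give conditions for fast approachability. Our rates cannot follow from any guarantee that holds at all times, by Theorem 3.

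Curvature of the *action set* gives logarithmic regret when the average loss vector stays away from zero (Huang et al., 2017) or when hints are available (Dekel et al., 2017). The latter paper also turns a guaranteed gain into strong convexity. Here the curved object is the equilibrium set. Our treatment of a changing regularizer is related to that of Fang et al. (2020), and our lower bounds use martingales in the manner of Aumann and Maschler (1995).

## 3 Preliminaries

Let $X,Y$ be compact convex subsets of Euclidean spaces, and let $Z=X\times Y$ have diameter $D$. For $z=(x,y)$ and $w=(u,v)$, put

$$\Psi_f(z,w)=f(x,v)-f(u,y).$$

This function is convex in $z$, concave in $w$, linear in $f$, and changes sign when $z$ and $w$ are exchanged. The path length of a competitor sequence is $P_T=\sum_{t=2}^T\|w_t-w_{t-1}\|$. For a constant competitor, write $S_t(w)=\sum_{\tau\le t}\Psi_{f_\tau}(z_\tau,w)$.

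A *family* $\mathcal F$ is a convex set of continuous convex-concave payoffs that is compact in the uniform norm. Its minimax Dual-Gap is

$$
\mathcal V_T(P)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\ \sup_{P_T\le P}\ \sum_{t=1}^T\Psi_{f_t}(z_t,w_t).
$$

Throughout, $T\ge2$ and $0\le P\le T$. Positive constants $c,C$ and asymptotic notation in $T$ may depend on the family, but not on $T$ or $P$.

We consider deterministic algorithms, since averaging the plays of a randomized one does not increase its expected gap. If $\mathcal F$ is the convex hull of finitely many games, restricting the environment to those games does not change $\mathcal V_T$. Indeed, an algorithm for the restricted problem can be fed a random game with mean $f_t$, and its plays averaged.

Define

$$\Gamma(w)=\min_{f\in\mathcal F}\max_{z\in Z}\Psi_f(w,z),\qquad \mathcal E=\{w\in Z:\Gamma(w)=0\}.$$

Thus $\Gamma\ge0$, and the *equilibrium set* $\mathcal E$ consists of the saddle points of members of $\mathcal F$.

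**Lemma 1.**
(a) For every $w\in Z$, $\ \min_{z}\max_{f\in\mathcal F}\Psi_f(z,w)=-\Gamma(w)$.
(b) An algorithm that guarantees $S_T\le R$ on $Z$ also guarantees $S_t\le R$ on $\mathcal E$ for every $t\le T$.

*Proof.* Part (a) follows from the minimax theorem and antisymmetry. For (b), let the environment repeat, after round $t$, a game $f$ with saddle point $w$. Then $\Psi_f(\cdot,w)\ge0$, so $S_t(w)\le S_T(w)$. ∎

When $Y$ is a singleton, the maximizer of $S_t$ minimizes the average loss and so lies in $\mathcal E$. In OCO, therefore, a guarantee at the horizon holds at all earlier times.

## 4 Main Results

We make one assumption, which is automatic for bilinear families.

**Assumption 1.** The function $\Psi_f(z,\cdot)$ is $G$-Lipschitz for all $f\in\mathcal F$ and $z\in Z$.

Section 4.1 presents the algorithm, and Section 4.2 gives the minimax rates. The proofs are in Section 4.3.

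### 4.1 The Repayment Algorithm

The algorithm maintains a *shadow competitor* $\tilde w_t$ by implicit updates with a strongly convex regularizer $q$. The weight of the regularizer rises from zero and returns to zero:

$$\lambda_t=\min\{t-1,\ T+1-t,\ \Lambda\},\qquad 1\le t\le T+1.$$

**Algorithm 1.** Fix $\Lambda>0$, $\tilde w_1\in Z$ and $p_1\in\partial q(\tilde w_1)$. In round $t$:

1. Play $z_t\in\arg\min_{z\in Z}\max_{f\in\mathcal F}\Psi_f(z,\tilde w_t)$.
2. Observe $g_t=\Psi_{f_t}(z_t,\cdot)$.
3. Choose $\tilde w_{t+1}\in\arg\max_{w\in Z}\ g_t(w)+\lambda_t\langle p_t,w\rangle-\lambda_{t+1}q(w)$.
4. Choose $p_{t+1}\in\partial q(\tilde w_{t+1})$ so that $\tilde w_{t+1}$ also maximizes $g_t(w)+\langle\lambda_tp_t-\lambda_{t+1}p_{t+1},w\rangle$ on $Z$.

The subgradient in step 4 exists by the optimality condition for step 3.

**Theorem 1 (Dual-Gap bound for repayment).** Under Assumption 1, let $q$ be a finite $\mu$-strongly convex function on the ambient space. Suppose that, on $Z$, its subgradients have norm at most $L$ and $|q|\le\Gamma$. Then Algorithm 1 guarantees, for every competitor sequence,

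$$
\text{Dual-Gap}\le (G+L)D+\frac{(G+L)^2}{\mu}\Big(1+\ln T+\frac{T}{2\Lambda}\Big)+L\Lambda P_T .
$$

For $P_T\le P$, the choice $\Lambda=\min\{T,\sqrt{T/P}\}$ gives $O(\log T+\sqrt{PT})$.

**Remark 1.** The usual mirror descent bound contains a term of order $\Lambda$, which accounts for the $1$ in $\sqrt{(1+P)T}$. That term is absent here because the gain $\Gamma(\tilde w_t)$ from step 1 pays for each change in $\lambda_t$.

**Remark 2.** If the payoffs satisfy the Lipschitz bound but leave $\mathcal F$, the same proof adds $2\sum_t\min_{f\in\mathcal F}\|f_t-f\|_\infty$. The family thus acts as a set-valued version of Meng and Liu's predictor.

### 4.2 Minimax Rates for Bilinear Families

Let $X,Y\subset\mathbb R^N$ and $\Theta\subset\mathbb R^k$ be convex bodies. A *bilinear family* consists of the payoffs

$$f_\theta(x,y)=x^\top B_\theta y-a_\theta^\top x-b_\theta^\top y,\qquad\theta\in\Theta,$$

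with coefficients affine in $\theta$. Additive constants play no role. The family is *regular* if every $B_\theta$ is invertible and the saddle point

$$e(\theta)=(B_\theta^{-\top}b_\theta,\ B_\theta^{-1}a_\theta)$$

is interior to $Z$. Then $\mathcal E=e(\Theta)$. This covers convex families of completely mixed $n\times n$ matrix games, with $N=n-1$.

Let $J_\theta(x,y)=(B_\theta y,-B_\theta^\top x)$, a skew-symmetric operator. The family is *twisted* if one of the rational functions

$$\omega_{ij}(\theta)=\langle J_\theta\,\partial_ie(\theta),\ \partial_je(\theta)\rangle$$

is not identically zero. Since $\omega_{ij}=-\omega_{ji}$, this requires $k\ge2$.

**Definition.** The set $\mathcal E$ is *round* if there is a bounded collection of vectors $(\nu_e)_{e\in\mathcal E}$ with

$$\langle\nu_e,e'-e\rangle+\|e'-e\|^2\le0\qquad\text{for all }e,e'\in\mathcal E .$$

Equivalently, each point of $\mathcal E$ lies on the boundary of a ball that contains $\mathcal E$, with uniformly bounded radii. The set $\mathcal E$ is *folded* if it meets the relative interior of its convex hull.

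**Theorem 2 (Minimax Dual-Gap).** Consider a regular twisted bilinear family.

(a) If $\mathcal E$ is round, then $\ c(1+\sqrt{PT})\le\mathcal V_T(P)\le C(\log T+\sqrt{PT})$.

(b) If $\mathcal E$ is folded, then $\ \mathcal V_T(P)=\Theta(\sqrt{(1+P)T})$.

The fast rate has a price. For an algorithm with horizon $T$, let $R_0$ be its worst-case Dual-Gap against constant competitors. Let $R_1$ be its worst-case Dual-Gap against competitors that switch at most once.

**Theorem 3 (Price of repayment).** For a regular twisted bilinear family, every algorithm satisfies

$$R_0R_1\ge cT.$$

The same holds with $R_1$ replaced by the worst-case value of $\max_{t\le T}\max_ZS_t$. If $\mathcal E$ is round, Algorithm 1 attains $R_0=O(T/\Lambda)$ and $R_1=O(\Lambda)$ for every $\sqrt T\le\Lambda\le T/\log T$.

**Remark 3.** An algorithm that always finishes at $O(\log T)$ must sometimes pass through $\Omega(T/\log T)$. No algorithm achieves $o(\sqrt t)$ at all times $t$, so the doubling trick cannot remove the knowledge of $T$.

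**Remark 4.** In OCO, two algorithms can be combined with overhead $O(1)$ relative to one and $O(\sqrt{T\log T})$ relative to the other (Sani, Neu and Lazaric, 2014). Such a combination of $\Lambda=T$ and $\Lambda=\sqrt T$ would contradict Theorem 3. Meng and Liu (2023) report difficulty in transferring meta-expert methods to OCCO. For this particular guarantee, transfer is impossible.

The next theorem locates the two regimes among random families.

**Theorem 4 (Threshold for random games).** Let $A_1,\dots,A_k$ be independent $n\times n$ standard Gaussian matrices, with $k=k(n)\ge2$. Consider the matrix games $I_n+\sum_j\theta_jA_j$, $\theta\in\Theta$. Fix $\varepsilon\in(0,1)$. With probability tending to one as $n\to\infty$, the following holds for every sufficiently small convex body $\Theta$ with $0$ in its interior. The family is regular and twisted, and:

(a) If $k\le(1-\varepsilon)\sqrt{8n}$, then $\mathcal E$ is round, so $\mathcal V_T(0)=O(\log T)$. Moreover, one algorithm gives both players individual regret $O(\log T)$.

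(b) If $k\ge(1+\varepsilon)\sqrt{8n}$, then $\mathcal E$ is folded, so $\mathcal V_T(0)=\Theta(\sqrt T)$.

How small $\Theta$ must be depends on the matrices, but not on $T$. Taking $\Theta$ to be a simplex gives a statement about $k+1$ fixed games.

### 4.3 Analysis

**Proof of Theorem 1.** Lemma 1(a) gives

$$g_t(\tilde w_t)\le-|q(\tilde w_t)|.\tag{1}$$

Define $\ell_t(w)=\lambda_t\big(q(\tilde w_t)+\langle p_t,w-\tilde w_t\rangle\big)$ and $r_t=\|\tilde w_{t+1}-\tilde w_t\|$. Strong convexity gives

$$\ell_t(\tilde w_{t+1})\le\lambda_tq(\tilde w_{t+1})-\tfrac12\mu\lambda_tr_t^2.$$

By step 4, the function $g_t+\ell_t-\ell_{t+1}$ is maximized on $Z$ at $\tilde w_{t+1}$. Since $|\lambda_t-\lambda_{t+1}|\le1$, every $w\in Z$ satisfies

$$
\begin{aligned}
g_t(w)+\ell_t(w)-\ell_{t+1}(w)
&\le g_t(\tilde w_{t+1})+|q(\tilde w_{t+1})|-\tfrac12\mu\lambda_tr_t^2\\
&\le (G+L)r_t-\tfrac12\mu\lambda_tr_t^2 .
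\end{aligned}
$$

The second line uses (1) and the Lipschitz bounds. It is at most $(G+L)D$ for $t=1$, and at most $(G+L)^2/(2\mu\lambda_t)$ for $2\le t\le T$.

Substitute $w=w_t$ and sum. Because $\ell_1=\ell_{T+1}=0$,

$$\sum_{t=1}^T\big(\ell_{t+1}(w_t)-\ell_t(w_t)\big)=\sum_{t=2}^T\lambda_t\langle p_t,w_{t-1}-w_t\rangle\le L\Lambda P_T.$$

Finally, $\sum_{t=2}^T1/\lambda_t\le2(1+\ln T)+T/\Lambda$. ∎

**A random environment.** All our lower bounds use one construction. For a regular bilinear family, write $\Psi_\theta=\Psi_{f_\theta}$ and

$$F_\theta(z)=(\nabla_xf_\theta,-\nabla_yf_\theta)(z)=J_\theta(z-e(\theta)).$$

Direct expansion gives

$$\Psi_\theta(z,w)=\langle F_\theta(z),z-w\rangle=\langle J_\theta(w-e(\theta)),z-e(\theta)\rangle.\tag{2}$$

Suppose the family is twisted. Relabel the parameters and choose an interior point $\theta^0$ with $\omega_{12}(\theta^0)>0$. Let $\iota_1,\iota_2$ be the first two coordinate vectors. Take $\delta>0$ so small that the square $\theta^0+[-\delta,\delta]\iota_1+[-\delta,\delta]\iota_2$ lies in $\Theta$ and $\omega_{12}>0$ on it. Define the smooth periodic functions

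$$
\vartheta(\phi)=\theta^0+\delta\sin\phi\ \iota_2,\qquad
\gamma(\phi)=e(\vartheta(\phi)),\qquad
h(\phi)=-\delta\cos\phi\ J_{\vartheta(\phi)}^{-1}(\partial_1J)\gamma'(\phi).
$$

Let $\phi_0$ be uniform on $\{0,\pi/2\}$, and let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, independent of $\phi_0$. For a step size $s>0$, set

$$
\theta_t=\vartheta(\phi_{t-1})+\epsilon_t\delta\cos\phi_{t-1}\ \iota_1,\qquad
\phi_t=\phi_{t-1}+s\epsilon_t,\qquad
W_t=\gamma(\phi_t)+s\,h(\phi_t).
$$

The environment plays $f_{\theta_t}$. Let $\mathbb E_t$ denote expectation given $\phi_0,\epsilon_1,\dots,\epsilon_t$. For any fixed smooth periodic $g$, Taylor's formula gives

$$\|\mathbb E_{t-1}g(\phi_t)-g(\phi_{t-1})\|\le Cs^2.\tag{3}$$

**Lemma 2.** There are $s_0,c_0,r>0$ such that, for $s\le s_0$, the ball of radius $r$ about $W_t$ lies in $Z$, and every algorithm satisfies

$$\mathbb E\,\Psi_{\theta_t}(z_t,W_t)\ge c_0s.$$

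*Proof.* The first claim holds because $\gamma$ has compact image in the interior of $Z$.

For the second, condition on the past and write $z=z_t$. Evaluate $\vartheta,\gamma,h$ at $\phi=\phi_{t-1}$. Then $W_t=\gamma+sh+s\epsilon_t\gamma'+O(s^2)$. Since $F_\theta$ is affine in $\theta$,

$$\Psi_{\theta_t}(z,w)=\langle J_\vartheta(w-\gamma),z-\gamma\rangle+\epsilon_t\delta\cos\phi\,\langle\partial_1F(z),z-w\rangle .$$

Substitute $w=W_t$ and average over $\epsilon_t$. The result is

$$s\langle J_\vartheta h,z-\gamma\rangle-s\delta\cos\phi\,\langle\partial_1F(z),\gamma'\rangle+O(s^2),$$

uniformly in $z$ and $\phi$. Now $\partial_1F(z)=(\partial_1J)(z-\gamma)-J_\vartheta\,\partial_1e(\vartheta)$, and $\partial_1J$ is skew-symmetric. The terms containing $z$ therefore cancel, by the choice of $h$. What remains is

$$s\delta^2\cos^2\phi\ \omega_{12}(\vartheta)+O(s^2).$$

The choice of $\phi_0$ gives $\mathbb E\cos^2\phi_{t-1}=1/2$, which proves the claim. ∎

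**Lemma 3.** Consider a regular twisted family and a convex set $K$ with $\mathcal E\subset K\subset Z$ whose relative interior meets $\mathcal E$. Suppose an algorithm guarantees $S_t\le R$ on $K$ for all $t\le T$, where $R\ge\sqrt T$. Then $R_0\ge cT/R$.

*Proof.* The interior parameters that $e$ maps into the relative interior of $K$ form a nonempty open set. A nonzero rational function cannot vanish on all of it. We may therefore choose $\theta^0$ and $\delta$ so that $\gamma$ stays in the relative interior of $K$.

The function $S_{t-1}$ is affine with slope at most $CT$. Since it is at most $R$ on $K$, its slope along the affine hull of $K$ is at most

$$C\big(R-S_{t-1}(\gamma(\phi_{t-1}))\big).$$

By (3), the conditional drift of $\gamma(\phi_t)$ is $O(s^2)$, and it is parallel to that affine hull. The drift of $sh(\phi_t)$ is $O(s^3)$. Also, $S_{t-1}(\gamma(\phi_{t-1}))\ge S_{t-1}(W_{t-1})-CsT$.

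Put $m_t=\mathbb E\,S_t(W_t)$, so $m_0=0$. These estimates and Lemma 2 give

$$m_t\ge m_{t-1}+c_0s-C_1s^2(R-m_{t-1})-C_2s^3T .$$

Take $s=\eta/R$, where $0<\eta\le s_0$ and $C_1\eta+C_2\eta^2\le c_0/2$. By induction, $m_t\ge m_{t-1}+c_0s/2\ge0$. Hence $R_0\ge m_T\ge c_0\eta T/(2R)$. ∎

**Proof of Theorem 2.**

*Upper bound in (a).* By compactness, $Z$ contains a ball of fixed radius about every $e(\theta)$, and $\|J_\theta^{-1}\|$ is bounded. Hence (2) gives

$$\Gamma(w)\ge c\,\operatorname{dist}(w,\mathcal E).\tag{4}$$

For $\kappa>0$, define

$$q(w)=\kappa\sup_{e\in\mathcal E}\big(\langle\nu_e,w-e\rangle+\|w-e\|^2\big).\tag{5}$$

This function is $2\kappa$-strongly convex, vanishes on $\mathcal E$, and has subgradients of norm $O(\kappa)$ on $Z$. By (4), $|q|\le\Gamma$ when $\kappa$ is small. Theorem 1 applies.

*The lower bound $\sqrt{PT}$, in both cases.* Let $d_t=\mathbb E_{t-1}W_t-W_{t-1}$. By (3), $\|d_t\|\le C_0s^2$. Shrink $s_0$ so that $C_0s_0^2\le r$. Divide time into blocks of length $\lfloor r/(C_0s^2)\rfloor$, the last possibly shorter. If $\tau$ is the last round of the block containing $t$, set

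$$w_t=W_\tau-\sum_{i=t+1}^{\tau}d_i .$$

Then $w_t\in Z$ and $\mathbb E_tw_t=W_t$. As $\Psi_{\theta_t}(z_t,\cdot)$ is affine, Lemma 2 shows that the expected Dual-Gap is at least $c_0sT$.

The competitor moves by at most $C_0s^2$ per round within a block, and there are at most $Cs^2T$ changes of block. Hence $P_T\le Cs^2T$. Take $s$ to be a small constant times $\sqrt{P/T}$.

*The constant lower bound in (a).* Use the constant competitor $W_T$ and $s=\eta/T$. Since $\|\mathbb E_tW_T-W_t\|\le C_0s^2T$, the expected gap is at least $c_0\eta-C\eta^2$. This is a positive constant for small $\eta$.

*Part (b).* By Lemma 1(b) and affinity, $S_t\le R_0$ on $K=\operatorname{conv}\mathcal E$. Lemma 3 with $R=\max\{R_0,\sqrt T\}$ yields $R_0\ge c\sqrt T$. Together with the bound $c\sqrt{PT}$, this proves the lower bound. The upper bound follows by running online gradient descent for each player with step size of order $\sqrt{(1+P)/T}$ (Zinkevich, 2003). ∎

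**Proof of Theorem 3.** Let $R_*$ be the worst-case value of $\max_{t\le T}\max_ZS_t$. After any round, the environment can repeat one game while the competitor switches to its saddle point. Thus $R_0\le R_*\le R_1$.

Apply Lemma 3 with $K=Z$ and $R=\max\{R_*,\sqrt T\}$. If $R_*\ge\sqrt T$, it gives $R_0R_*\ge cT$. Otherwise it gives $R_*\ge R_0\ge c\sqrt T$, with the same conclusion.

The upper bounds follow from Theorem 1 with the regularizer (5), since one switch has path length at most $D$. ∎

For Theorem 4 we need a local criterion. Call $\nu$ *normal* if it is orthogonal to every $\partial_je(0)$. Let $Q_\nu$ be the Hessian of $\langle\nu,e(\cdot)\rangle$ at $0$.

**Lemma 4.** Suppose $0$ is interior to $\Theta$ and the vectors $\partial_je(0)$ are independent.
(a) If $Q_\nu$ is definite for some normal $\nu$, then $\mathcal E$ is round for all sufficiently small $\Theta$.
(b) If $Q_\nu$ has a positive eigenvalue for every nonzero normal $\nu$, then $e(0)$ is interior to $\operatorname{conv}\mathcal E$.

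*Proof.* (a) We may assume that $Q_\nu$ is negative definite. Let $\nu_\theta$ be the projection of $\nu$ onto the orthogonal complement of the vectors $\partial_je(\theta)$. It is continuous near $0$. For small $\Theta$, the function $\langle\nu_\theta,e(\cdot)\rangle$ is uniformly strongly concave on $\Theta$ and stationary at $\theta$. Hence

$$\langle\nu_\theta,e(\theta')-e(\theta)\rangle\le-c\|\theta'-\theta\|^2\le-c'\|e(\theta')-e(\theta)\|^2 .$$

Rescaling $\nu_\theta$ proves roundness.

(b) Otherwise some nonzero functional $\langle\nu,\cdot\rangle$ is maximized over $\mathcal E$ at $e(0)$. Then $\nu$ is normal and $Q_\nu\preceq0$. ∎

We also use two published facts. Write $\operatorname{w}(\mathcal A)=\mathbb E\max_{p\in\mathcal A}\langle g,p\rangle$ for the Gaussian width, where $g$ is standard Gaussian.

* (Gordon, 1985, with Gaussian concentration.) For a standard Gaussian matrix $\mathsf G$ and compact sets $\mathcal A,\mathcal B$ of unit vectors, with probability at least $1-\exp(-\tau^2/2)$,
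$$\min_{p\in\mathcal A}\max_{p'\in\mathcal B}\langle\mathsf Gp,p'\rangle\ge\operatorname{w}(\mathcal B)-\operatorname{w}(\mathcal A)-\tau.\tag{6}$$
* (Amelunxen et al., 2014.) The unit vectors of a self-dual cone in dimension $m$ have width $\sqrt{m/2}+O(1)$. In particular, the set $\mathcal P$ of positive semidefinite $k\times k$ matrices of Frobenius norm one has width $k/2+O(1)$.

**Proof of Theorem 4.** Asymptotic notation in this proof refers to $n\to\infty$, with constants depending only on $\varepsilon$.

*Coordinates.* Center each simplex at the uniform strategy and choose orthonormal coordinates. Then

$$B_\theta=I+\sum_j\theta_jB_j,\qquad a_\theta=\sum_j\theta_ja_j,\qquad b_\theta=\sum_j\theta_jb_j .$$

The $B_j$ are standard Gaussian, and the $a_j,b_j$ have law $\mathcal N(0,I_N/n)$. They are all independent, being disjoint blocks of the rotated matrices $A_j$.

The family is regular for small $\Theta$. We have $\partial_je(0)=(b_j,a_j)$, so $\omega_{12}(0)=\langle a_1,b_2\rangle-\langle b_1,a_2\rangle$ is almost surely nonzero.

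The hypothesis of Lemma 4(a) passes to subfamilies with fewer parameters. The conclusion of Lemma 4(b) passes to families with more. We may therefore assume $k=(1\mp\varepsilon)\sqrt{8n}+O(1)$. The vectors $\partial_je(0)$ are then almost surely independent for large $n$.

*The Hessians.* Expand $B_\theta^{-1}$ to first order. For $\nu=(\beta,\alpha)$ this gives $Q_\nu=-2\Phi\nu$, where

$$\Phi\nu=\operatorname{sym}\big[\langle B_i,\ \alpha a_j^\top+b_j\beta^\top\rangle\big]_{i,j\le k},\qquad \operatorname{sym}H=\tfrac12(H+H^\top).$$

Condition on the $a_j,b_j$. With probability tending to one, their Gram matrices $\Sigma_a,\Sigma_b$ are $I+o(1)$ in operator norm, and we assume this. Before symmetrization, the rows of the displayed matrix are independent centered Gaussians with covariance

$$\Sigma_\nu=\|\alpha\|^2\Sigma_a+\|\beta\|^2\Sigma_b+\xi\zeta^\top+\zeta\xi^\top,\qquad \xi_j=\langle a_j,\beta\rangle,\quad\zeta_j=\langle b_j,\alpha\rangle.\tag{7}$$

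Let $U$ be the span of all the $a_j,b_j$, and put $V=U^\perp\times U^\perp$. Every vector of $V$ is normal. Also $\dim V=2N-4k$, so the unit sphere of $V$ has width $\sqrt{2n}+O(1)$.

Take an orthonormal basis of $V$ consisting of vectors $(p,0)$ and $(0,p)$. The matrices $\alpha a_j^\top+b_j\beta^\top$ belonging to different basis vectors are orthogonal to one another. They are also orthogonal to those belonging to $V^\perp$. Hence the columns of $\Phi|_V$ are independent, and independent of $\Phi|_{V^\perp}$.

By (7), each column has one of two covariance operators on the space of symmetric matrices, and both are $I+o(1)$. Whitening the two groups of columns gives a standard Gaussian matrix $\mathsf G$. With probability tending to one, $\|\mathsf G\|=O(k)$, and so

$$\|\Phi|_V-\mathsf G\|=o(k).\tag{8}$$

*Part (a).* Apply (6) to $\mathsf G^\top$ and use (8). With probability tending to one,

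$$\min_{\Xi\in\mathcal P}\ \max_{\nu\in V,\ \|\nu\|=1}\langle\Phi\nu,\Xi\rangle\ge\sqrt{2n}-k/2-o(k)>0 .$$

No nonzero positive semidefinite matrix is therefore orthogonal to $\Phi(V)$. By separation, $\Phi(V)$ contains a positive definite matrix, and Lemma 4(a) applies. Since $N>2k$ for large $n$, Proposition 2 in Appendix A gives the individual regret bounds.

*Part (b).* Write $k/2-\sqrt{2n}=4\eta k$, where $\eta$ is bounded away from zero. Fix a unit vector $\nu''\in V^\perp$. We can represent $\Phi\nu''$ as $\operatorname{sym}(H\Sigma_{\nu''}^{1/2})$, with $H$ standard Gaussian and independent of $\mathsf G$.

By (7), the matrix $\Sigma_{\nu''}^{1/2}-I$ has Frobenius norm $o(\sqrt k)$ and operator norm $O(1)$. Gaussian concentration gives $\|\Phi\nu''-\operatorname{sym}H\|_F\le\eta k$, except with probability $\exp(-ck^2)$.

The matrix $\operatorname{sym}H$ is a standard Gaussian vector in the space of symmetric matrices. Append it to $\mathsf G$ as a column and apply (6). Except with probability $2\exp(-ck^2)$,

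$$\min_{\nu'\in V,\ \|\nu'\|^2+\tau^2=1}\ \max_{\Xi\in\mathcal P}\ \langle\mathsf G\nu'+\tau\Phi\nu'',\Xi\rangle\ge2\eta k .\tag{9}$$

The unit sphere of $V^\perp$ has a $k^{-2}$-net of size at most $(3k^2)^{4k}=\exp(o(k^2))$. With probability tending to one, (9) holds throughout this net.

By (7), the expected squared Hilbert–Schmidt norm of $\Phi|_{V^\perp}$ is $O(k^3)$. Its operator norm is therefore at most $k^2$ with probability tending to one. Passing from the net to the sphere then costs at most $1$, and replacing $\mathsf G$ by $\Phi|_V$ costs $o(k)$.

Thus $\Phi\nu$ has a positive eigenvalue for every $\nu\ne0$. So does $Q_\nu=2\Phi(-\nu)$, and Lemma 4(b) applies. ∎

## 5 Examples

This section shows that the static rates $\log T$, $\sqrt T$ and $1$ all occur among regular twisted families with two parameters.

### 5.1 Setup

Let $\Theta$ be a triangle contained in $\{\|\theta\|\le1/2\}$, with $0$ in its interior.

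In Cases I and II, let $X=Y$ be a tetrahedron containing $[-1,1]^3$, and let

$$f_\theta(x,y)=\langle x,y\rangle-\theta_1(x_1-y_2+x_3y_1)-\theta_2(x_2+y_1\pm x_3y_2).$$

Each family is the convex hull of three $4\times4$ matrix games. Case I takes the plus sign and Case II the minus sign.

In Case III, identify $\mathbb R^2$ with $\mathbb C$, with $\langle p,p'\rangle=\operatorname{Re}(p\overline{p'})$. Let $X=Y$ be the product of two closed unit discs, put $\beta=i/8$, and let

$$f_\theta(x,y)=\langle x_1,y_1-\theta\rangle+\langle x_2,y_2-\bar\theta y_1\rangle-\langle\beta,y_2\rangle .$$

### 5.2 Results

**Proposition 1.** The three families are regular and twisted, with the following rates.

| Case | $e(\theta)$ | $\omega_{12}(0)$ | $\mathcal E$ | $\mathcal V_T(0)$ |
|---|---|---|---|---|
| I | $(\theta_2,-\theta_1,0;\ \theta_1,\theta_2,\theta_1^2+\theta_2^2)$ | $2$ | round | $\Theta(\log T)$ |
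| II | $(\theta_2,-\theta_1,0;\ \theta_1,\theta_2,\theta_1^2-\theta_2^2)$ | $2$ | folded | $\Theta(\sqrt T)$ |
| III | $(\beta\theta,\beta;\ \theta,\lvert\theta\rvert^2)$ | $-1/4$ | round | $\Theta(1)$ |

*Proof.* Each $B_\theta$ is triangular with unit diagonal, and $e$ and $\omega_{12}(0)$ follow by direct calculation. In Cases I and III, $\mathcal E$ is a piece of a paraboloid. It is round because

$$2\langle\theta,\theta'-\theta\rangle-(\|\theta'\|^2-\|\theta\|^2)=-\|\theta'-\theta\|^2.$$

In Case II, the graph of $\theta_1^2-\theta_2^2$ has no supporting plane at the origin, so $\mathcal E$ is folded. By Theorem 2, only two bounds remain.

*Lower bound in Case I.* Here $(\partial_1J)\partial_2e=0$, so $h=0$ in the random environment. Lemma 2 therefore remains valid with a different step size in each round. Take $s_t=\eta/t$ and the constant competitor $\gamma(\phi_T)$. By (3),

$$\|\mathbb E_t\gamma(\phi_T)-\gamma(\phi_t)\|\le C\sum_{j>t}s_j^2\le C\eta^2/t .$$

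The expected gap is at least $\sum_t(c_0\eta-C\eta^2)/t$, which is $\Omega(\log T)$ for small $\eta$.

*Upper bound in Case III.* Write $\theta_t\in\mathbb C$ for the parameter in round $t$, with $\theta_0=\theta_{-1}=0$. Let $K_t=2\beta\big(1-\exp(-i\pi(2t-1)/T)\big)$. Then

$$\sum_{t=1}^TK_t=2\beta T,\qquad \sigma_t:=-\sum_{\tau\le t}\operatorname{Re}K_\tau=\frac{\sin^2(\pi t/T)}{4\sin(\pi/T)},\qquad |K_t|=\frac12\sin\frac{\pi(2t-1)}{2T}.$$

In particular, $|K_t|^2\le C(1+\sigma_{t-1})/T$.

Starting from $U_0(p)=-|p|^2$, let $p_t$ maximize $U_{t-1}$ on the unit disc, and set

$$U_t(p)=U_{t-1}(p)+\langle K_t(p-\theta_t),p-p_t\rangle .$$

In round $t$, play the feasible pair

$$x=(-\bar K_tp_t-\beta\theta_{t-1},\ K_t-\beta),\qquad y=(\theta_{t-1},\ \chi_{t-1}),\qquad\text{where }\chi_t=\bar\theta_t\theta_{t-1}.$$

The gap in this round against $(u,v)$ equals

$$
\begin{aligned}
&U_t(v_1)-U_{t-1}(v_1)-|v_1|^2\operatorname{Re}K_t+\langle K_t-2\beta,v_2\rangle\\
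&\quad+\langle\beta(\theta_t-\theta_{t-1}),v_1\rangle+\langle u_1,\theta_t-\theta_{t-1}\rangle+\langle u_2-\beta,\chi_t-\chi_{t-1}\rangle .
\end{aligned}
$$

Summing gives $U_T(v_1)+O(1)$. The quadratic coefficient of $U_{t-1}$ is $-(1+\sigma_{t-1})$, and $U_t(p)-U_{t-1}(p)\le2|K_t|\,|p-p_t|$ on the disc. Hence

$$\max U_t\le\max U_{t-1}+\frac{|K_t|^2}{1+\sigma_{t-1}}\le\max U_{t-1}+\frac CT,$$

and the total gap is $O(1)$. ∎

## 6 Conclusion and Discussion

The worst-case rates of OCCO and OCO agree, but the reasons why a given family is easy can differ. In OCCO, the environment can preserve only the gap incurred against the equilibrium set or, for bilinear games, its convex hull. Curvature of this set yields fast rates without any curvature of the payoffs or of the action sets.

Meng and Liu (2023) criticize dynamic Nash equilibrium regret because its terms can cancel across rounds. Our results show that the Dual-Gap against constant competitors also permits cancellation across rounds, and that optimal algorithms for round twisted families must use it.

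The classification is not exhaustive. An equilibrium set can be neither round nor folded, and our lower bounds do not cover untwisted families, which include all families generated by two games. We have not determined which round families have bounded static Dual-Gap. Our constants also depend on the conditioning and curvature of the family, and we have not optimized them.

## Appendix A: Individual Regrets

The Dual-Gap is the sum of the individual regrets

$$\sum_t\big(f_t(x_t,y_t)-f_t(u_t,y_t)\big)\qquad\text{and}\qquad\sum_t\big(f_t(x_t,v_t)-f_t(x_t,y_t)\big).$$

This appendix shows that the fast rate need not rely on cancellation between the two players.

**Proposition 2.** Consider a regular bilinear family satisfying the hypotheses of Lemma 4(a), with $N>2k$. For sufficiently small $\Theta$, there is an algorithm, given $T$ and $P$, under which both individual regrets are $O(\log T+\sqrt{PT})$.

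*Proof.* Translate so that $e(0)=0$. Lift the competitors to the convex set

$$\hat Z=\{\pi=(\alpha,\alpha u,(1-\alpha)v):\ \alpha\in[0,1],\ w=(u,v)\in Z\},$$

and define

$$\mathcal R_\theta(z,\pi)=\alpha\big(f_\theta(x,y)-f_\theta(u,y)\big)+(1-\alpha)\big(f_\theta(x,v)-f_\theta(x,y)\big).$$

This function is affine in $\pi$, and the choices $\alpha=1$ and $\alpha=0$ give the two regrets. The set $\hat{\mathcal E}=\{(\tfrac12,\tfrac12e):e\in\mathcal E\}$ is round. We claim that every $\pi\in\hat Z$ has a response $z\in Z$ with

$$\max_{\theta\in\Theta}\mathcal R_\theta(z,\pi)\le-c\,\operatorname{dist}(\pi,\hat{\mathcal E}).\tag{10}$$

The proof of Theorem 1 uses step 1 only through (1). Given (10), we can therefore run Algorithm 1 on $\hat Z$, with these responses and with the regularizer (5) for $\hat{\mathcal E}$. This proves the proposition, and it remains to establish (10).

Fix $r>0$ so that $Z$ contains the ball of radius $2r$ about $0$. Let $\mathcal U\subset\hat Z$ be the open set on which $|\alpha-\frac12|<\frac14$ and $\|w\|<r$.

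*Outside $\mathcal U$.* The function

$$\mathcal R_0(z,\pi)=(2\alpha-1)x^\top B_0y-\alpha u^\top B_0y+(1-\alpha)x^\top B_0v$$

is biaffine in $(x,y)$, vanishes at the interior point $0$, and is not identically zero. It therefore takes a negative value. By compactness, its minimum is uniformly negative for $\pi\notin\mathcal U$. For small $\Theta$, the same responses satisfy (10).

*Inside $\mathcal U$.* We have $\mathcal R_\theta(z,\pi)=\frac12\Psi_\theta(z,w)+O(|2\alpha-1|)$. The response of Lemma 1(a) thus guarantees

$$\mathcal R_\theta\le-\tfrac12\Gamma(w)+C|2\alpha-1|.\tag{11}$$

For a second response, take $z=(u+\xi/\alpha,\ v+\zeta/(1-\alpha))$ with $\|(\xi,\zeta)\|=r/4$. This point is feasible, and

$$\mathcal R_\theta(z,\pi)=\xi^\top(B_\theta v-a_\theta)-\zeta^\top(B_\theta^\top u-b_\theta)+\frac{2\alpha-1}{\alpha(1-\alpha)}\,\xi^\top B_\theta\zeta .$$

The first two terms are independent of $\theta$ if $\xi$ and $\zeta$ each satisfy $k$ homogeneous linear equations. Since $N>2k$, these equations have a nonzero solution with $\xi=B_0\zeta$, which we scale to the required norm. Then $\xi^\top B_\theta\zeta\ge c$ for small $\Theta$.

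Change the sign of $\xi$, if necessary, to make the last term nonpositive. Then change the signs of both vectors, if necessary, to make the sum of the first two terms nonpositive. This response guarantees

$$\mathcal R_\theta\le-c|2\alpha-1|.\tag{12}$$

The smaller of the bounds (11) and (12) is at most $-c'(\Gamma(w)+|2\alpha-1|)$. By (4), this implies (10). ∎
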